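# Optimal Sample Sizes for Learning with One-Sided Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of $2^d$ sets that is closed under intersection can be learned with one-sided error $1/h$ from about $(\ln 2)\,dh$ examples. We show that the optimal constant is $1/e$ whenever $\ln h=o(d)$, and that power sets are the hardest families. The proof yields an exact inequality for all finite closure systems, with consequences for union-closed families and membership filters. We also determine the worst-case probability of failure in terms of shattering, up to the coefficient of one term.

## 1. Introduction

Our subject is the number of examples needed to learn a set when the learner may not overstate it. The learner sees random elements of an unknown set $f$ from a known family $F$. With probability $1-1/h$, it must return a subset of $f$ that misses probability mass at most $1/h$.

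[Natarajan, 1989] calls a finite family *well-ordered* if it is closed under intersection, and calls $d=\log_2|F|$ its *dimension*. He shows that the least member containing $h(d\ln 2+\ln h)$ examples meets the requirement. In that proof, closure under intersection serves only to make the error one-sided. The sample size comes from a counting argument that applies to any family. We ask whether closure also saves examples. Which well-ordered family of dimension $d$ is hardest to learn, and how many examples does it need?

We show that the answer is $(1/e+o(1))\,dh$ examples when $\ln h=o(d)$, and that a power set attains it.

Later work on this algorithm has measured a family by the size $v$ of its largest shattered set. Following [Helmbold et al., 1990] and [Auer & Ortner, 2007], the optimal order $h(v+\ln h)$ was obtained in [Darnstädt, 2015] and [Hanneke, 2016]. Finer bounds for general compression schemes appear in [Campi & Garatti, 2023] and [Paccagnan & Tirlea, 2026]. However, $v$ can equal $d$, and no bound in terms of $v$ alone has leading constant below 1. We know of no earlier bound in terms of $d$ with constant below $\ln 2$. For the power set itself, the error is the classical missing mass, where the constant $1/e$ is known [Berend & Kontorovich, 2012]. The difficulty is to show that no other family is worse.

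Our proof uses entropy and borrows three ideas. Describing the examples to someone who knows a set containing them is the method behind lower bounds for membership filters [Carter et al., 1978; Lovett & Porat, 2010]. The closest version is the step-by-step one of [Kuszmaul et al., 2025]. Our convexity step is the inequality of [Han, 1978]. Averaging over a growing number of conditioned variables is a device familiar from [Raghavendra & Tan, 2012].

Section 2 isolates the properties of the algorithm that we use. Section 3 bounds the error of every rule with those properties, and Section 4 gives a matching lower bound for all learners. Section 5 derives an inequality with no error term, and Section 6 applies the bound to filters. Section 7 treats the corresponding question for shattering, where a problem of Turán appears.

## 2. Well-Ordered Families and Growing Rules

Let $\Omega$ be a finite set, such as the strings of length at most $n$. A *concept* is a subset of $\Omega$.

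**Defn:** A family $F$ of concepts is *well-ordered* if it is closed under intersection. Its *dimension* is $\log_2|F|$.

Natarajan allows the empty set to be absent. Adding it raises the dimension by at most 1.

**Defn:** An algorithm *learns $F$ with one-sided error* from $m$ examples, for the parameter $h$, if the following holds for every $f\in F$ and every distribution $P$ with $P(f)>0$. Given $m$ independent draws from $P$ conditioned on $f$, with probability at least $1-1/h$ it outputs a set $g\subseteq f$ with $P(f\setminus g)\le 1/h$.

Write $M(S)$ for the intersection of the concepts in $F$ that contain $S$. The algorithm under study is the following.

> **Learning Algorithm $A$**
> **begin**
> draw $m$ examples, and let $S$ be the set drawn;
> output $M(S)$.
> **end**

Conditioning $P$ on $f$ leaves the examples unchanged and can only increase the error. In analysing $A$, we may therefore discard the points outside $f$ and assume that $f=\Omega\in F$.

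**Defn:** A *growing rule of dimension $d$* assigns a set $M(\sigma)\subseteq\Omega$ to each sequence $\sigma$ of at most $m$ points, so that

(a) $M(\sigma)$ contains every term of $\sigma$;

(b) $M(\sigma)$ does not depend on the order of the terms;

(c) $M(\sigma)\subseteq M(\sigma')$ whenever $\sigma$ is a prefix of $\sigma'$;

(d) on the sequences of any one length, $M$ takes at most $2^d$ values.

Its *error* on $\sigma$ is $P(\Omega\setminus M(\sigma))$.

Algorithm $A$ is a growing rule. A fixed set of error at least $\varepsilon$ contains $m$ examples with probability at most $e^{-\varepsilon m}$. Hence, if a rule has error at least $\varepsilon$ with probability at least $e^{-\ell}$, then
$$\varepsilon m\le d\ln 2+\ell. \tag{1}$$
This is Natarajan's bound. It uses only (a) and (d), and without (c) its constant is optimal.

**Example:** Let $P$ be uniform on $\{1,\dots,k\}^N$, and let $g_i=\{x:x_i\ne1\}$. Output the first $g_i$ containing the examples, or $\Omega$ if there is none. This rule satisfies (a), (b) and (d), with $2^d=N+1$. For $m\le(k-1)\ln N$, the sets $g_i$ contain the examples independently, each with probability at least $1/N$. So the error is $\varepsilon=1/k$ with probability at least $1-1/e$, and $\varepsilon m/d$ can be arbitrarily close to $\ln2$.

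## 3. The Error of a Growing Rule

We start with the calculation that produces the constant. Put $\tau=\ln2$. For $0<\eta<1$ and $0\le b\le1$, let
$$\varphi(b)=\frac{1-(1-b)^\eta}{\eta}=\sum_{k\ge1}c_kb^k .$$
Here $c_1=1$ and every $c_k$ is positive. It follows that $e^y\varphi(e^{-z})$ is jointly convex in $y\in\mathbb R$ and $z\ge0$. It also follows that
$$w(z)=e^z\varphi(e^{-z})$$
is nonincreasing and at least 1. For $s\ge0$, define
$$\Psi(s)=e^{(1-\tau)s}\int_{1/m}^{\tau}w(su)\,du .$$

**Lemma 1:** There is an absolute constant $C_0$ such that, for $m\ge6$, $\eta\le1/20$ and all $s\ge0$,
$$\Psi(s)\ge s/3\qquad\text{and}\qquad \Psi(s)\ge e\tau-C_0\Big(\eta+\frac{\ln m}{m}\Big).$$

**Proof:** The interval of integration has length at least $1/2$, so $\Psi(s)\ge e^{0.3s}/2\ge s/3$. For $s\ge5$, the first of these inequalities also gives $\Psi(s)\ge2>e\tau$. For $s\le e^{-5}$, the integrand is at least $(1-e^{-5\eta})/\eta\ge4$, and again $\Psi(s)\ge2$.

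Now let $e^{-5}\le s\le5$, and put $\Lambda(z)=-\ln(1-e^{-z})$. Then $\varphi(e^{-z})\ge\Lambda(z)-\eta\Lambda(z)^2/2$. Moreover, $\Lambda(su)=O(\ln(1/u))$ uniformly for these $s$ and $0<u\le\tau$. Therefore
$$\Psi(s)\ge R(s)-O\Big(\eta+\frac{\ln m}{m}\Big),\qquad R(s)=e^{(1-\tau)s}\int_0^\tau e^{su}\Lambda(su)\,du .$$
Set $q=2^{-s}$ and substitute $y=qe^{su}$. This gives
$$R(s)=\frac{e^s}{s}\int_q^1\ln\frac{y}{y-q}\,dy=\frac{e^s}{s}\Big(q\ln\frac1q+(1-q)\ln\frac1{1-q}\Big).$$
Both factors have derivative zero at $s=1$. Expanding $\Lambda(z)=\sum_k e^{-kz}/k$ writes $R$ as a positive mixture of exponentials in $s$, so $R$ is convex. Hence $R(s)\ge R(1)=e\tau$. •

We can now prove the main bound. The plan is to stop the rule after a fraction $\ln 2$ of the examples and estimate the entropy of its output. An example contributes to this entropy if the output was otherwise likely to miss it. The points still missed at the end show that such examples are common.

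**Theorem 1:** There is an absolute constant $C$ with the following property. Let $\varepsilon>0$ and $\ell\ge1$. Suppose a growing rule of dimension $d$, given $m$ independent examples from $P$, has error at least $\varepsilon$ with probability at least $e^{-\ell}$. Then
$$\varepsilon m\le \frac de+C\big(d^{2/3}\ell^{1/3}+\ell\big).$$

**Proof:** By (1), we may assume $d>0$. Put $\eta=(\ell/d)^{1/3}$, so that $d^{2/3}\ell^{1/3}=d\eta$. Let $\eta_0\le1/20$ be a sufficiently small absolute constant. If $\eta>\eta_0$, the theorem follows from (1). If $m\le d/e$, it follows from $\varepsilon\le1$.

So assume that $\eta\le\eta_0$ and $m>d/e\ge\eta^{-3}/e$. Then $m\ge6$ and $(\ln m)/m\le\eta$. Set
$$r=\lfloor m\tau\rfloor,\qquad J=\lceil\ell/\eta\rceil .$$

Draw $X_1,\dots,X_m$ from $P^m$, conditioned on the error being at least $\varepsilon$. Let
$$B=M(X_1,\dots,X_r),\qquad U=\Omega\setminus M(X_1,\dots,X_m).$$
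Given the examples, draw $Z_1,\dots,Z_J$ independently from $P$ conditioned on $U$. By (c), no $Z_j$ lies in $B$. By (b), the examples are exchangeable given $Z_1,\dots,Z_J$.

Call this joint law $Q$. All expectations, entropies $H$ and mutual informations $I$ below refer to $Q$ and use natural logarithms. Define
$$K(i,j)=\mathbb E\ln\frac{Q(X_{\le i}\mid Z_{\le j})}{P(X_1)\cdots P(X_i)}=K(i,0)+I(X_{\le i};Z_{\le j}).$$
By the chain rule for relative entropy, $K$ is nondecreasing in each argument. Also $K(0,j)=0$ and $K(m,0)\le\ell$. Put $D(i)=K(i,J)/J$.

**Claim 1:** $D$ is convex on $\{0,\dots,m\}$.

**Proof:** We have
$$K(i+1,J)-K(i,J)=\mathbb E\ln\frac1{P(X_{i+1})}-H(X_{i+1}\mid X_{\le i},Z_{\le J}).$$
By exchangeability, the first term does not depend on $i$, and the conditional entropy is nonincreasing in $i$. •

For $0\le i<r$ and $0\le j<J$, write $V=V_{ij}=(X_{\le i},Z_{\le j})$. Define
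$$\beta(x)=Q(x\notin B\mid V),\qquad G_{ij}=\mathbb E\sum_xP(x)\varphi(\beta(x)).$$
We bound $G_{ij}$ from above and from below. Both bounds use the following elementary fact.

(∗) If $\lambda$ is concentrated on an event of $\nu$-probability $b$, then $\mathrm{KL}(\lambda\|\nu)\ge\ln(1/b)$.

**Claim 2:** For each $j$, $\ \sum_{i<r}G_{ij}\le d\tau+JD(r)/\eta$.

**Proof:** Given $V$ and $X_{i+1}=x$, the set $B$ contains $x$, by (a). So (∗) gives
$$I(B;X_{i+1}\mid V)\ge\mathbb E\ln\frac1{1-\beta(X_{i+1})}.$$
Let $\lambda$ be the law of $X_{i+1}$ given $V$, and let $g=(1-\beta)^\eta$. By Jensen's inequality,
$$\mathrm{KL}(\lambda\|P)+\sum_x\lambda(x)\ln\frac1{g(x)}\ \ge\ -\ln\sum_xP(x)g(x)\ \ge\ \sum_xP(x)(1-g(x)).$$
Divide by $\eta$ and average over $V$ to obtain
$$G_{ij}\le I(B;X_{i+1}\mid V)+\frac{K(i+1,j)-K(i,j)}{\eta}.$$
Summed over $i<r$, the right side equals $H(B\mid Z_{\le j})+K(r,j)/\eta$. The entropy is at most $d\tau$ by (d), and $K(r,j)\le JD(r)$. •

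**Claim 3:** For each $i<r$,
$$\frac1J\sum_{j<J}G_{ij}\ \ge\ \varepsilon\, e^{-\ell/J}\,e^{D(m)-D(r)}\,w\big(D(r)-D(i)\big).$$

**Proof:** Write $Z=Z_{j+1}$, and let $\rho$ be its law given $V$. Put
$$y_j=\ln\frac{P(Z)}{\rho(Z)},\qquad z_j=\ln\frac1{\beta(Z)} .$$
Both are finite almost surely. Restricting the sum in $G_{ij}$ to the support of $\rho$ gives
$$G_{ij}\ge\mathbb E\big[e^{y_j}\varphi(e^{-z_j})\big]. \tag{2}$$

Given $V$ and $Z=x$, the examples $X_{i+1},\dots,X_r$ must be such that $x\notin B$. By (∗),
$$\mathbb Ez_j\le I(Z;X_{i+1},\dots,X_r\mid V).$$
Given $V$ and all the examples, $Z$ takes each value $x\in U$ with probability $P(x)/P(U)$. Since $P(U)\ge\varepsilon$,
$$\mathbb Ey_j=\mathbb E\ln P(U)+I(Z;X_{i+1},\dots,X_m\mid V)\ \ge\ \ln\varepsilon+I(Z;X_{i+1},\dots,X_m\mid V).$$
For $k=r$ or $k=m$, the chain rule gives
$$\sum_{j<J}I(Z_{j+1};X_{i+1},\dots,X_k\mid V_{ij})=J\big(D(k)-D(i)\big)-\big(K(k,0)-K(i,0)\big).$$
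The last bracket lies between 0 and $\ell$. Consequently
$$\frac1J\sum_j\mathbb Ez_j\le D(r)-D(i),\qquad \frac1J\sum_j\mathbb Ey_j\ge\ln\varepsilon+D(m)-D(i)-\frac\ell J .$$
The function $e^y\varphi(e^{-z})$ is convex, increasing in $y$ and decreasing in $z$. Averaging (2) over $j$ and applying Jensen's inequality proves the claim. •

Returning to the theorem, put
$$s=\frac{m\,(D(m)-D(r))}{m-r}\ \ge 0 .$$
Then $D(m)-D(r)\ge(1-\tau)s$. By Claim 1, $D(r)-D(i)\le s(r-i)/m$ for $i<r$. In particular, $D(r)\le s$. Since $w$ is nonincreasing and $r+1>m\tau$,
$$e^{D(m)-D(r)}\sum_{i<r}w\big(D(r)-D(i)\big)\ \ge\ e^{(1-\tau)s}\sum_{k=1}^r w(sk/m)\ \ge\ m\Psi(s).$$
Claims 2 and 3 now give
$$\varepsilon m\,e^{-\ell/J}\,\Psi(s)\le d\tau+Js/\eta .$$
Divide by $\Psi(s)$ and apply both parts of Lemma 1. As $\ell/J\le\eta$ and $J/\eta\le2\ell/\eta^2=2d\eta$, we get
$$\varepsilon m\le e^{\eta}\Big(\frac{d\tau}{e\tau-2C_0\eta}+6d\eta\Big)=\frac de+O(d\eta). \qquad\bullet$$

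## 4. The Optimal Sample Size

**Defn:** Let $m(d,h)$ be the least number of examples from which every well-ordered family of dimension at most $d$ can be learned with one-sided error, for the parameter $h$.

**Theorem 2:** There is an absolute constant $C'$ such that, for all $d\ge1$ and $h\ge3$,
$$h\Big(\frac de-C'd^{2/3}\Big)\ \le\ m(d,h)\ \le\ h\Big(\frac de+C'd^{2/3}(\ln h)^{1/3}+C'\ln h\Big).$$
Algorithm $A$ achieves the upper bound. The lower bound holds even for randomized learners that may output sets outside $F$.

**Proof:** (Upper bound) Apply Theorem 1 to $A$, with $\varepsilon=1/h$ and $\ell=\ln h$.

(Lower bound) We use one heavy point and many light ones, as in [Ehrenfeucht et al., 1989]. By the choice of $C'$, we may assume that $k=\lfloor d\rfloor$ is large. Let $F$ consist of the subsets of $\{x_0,\dots,x_k\}$ that contain $x_0$. Put
$$t=\lceil k^{2/3}\rceil,\qquad \xi=\frac{20t}{k}\le\frac1{10},\qquad p=\frac{(1+\xi)e}{kh}.$$
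Note that $kp<1$. Form the target $f$ by deleting a uniformly random $t$-subset $T$ of $\{x_1,\dots,x_k\}$. Give mass $p$ to each remaining point other than $x_0$, and give the rest to $x_0$.

Suppose the learner draws $m\le1/p-1$ examples, so that $(1-p)^m\ge1/e$. Let $W$ be the set of unseen points among $x_1,\dots,x_k$. The count $|W\setminus T|$ has mean at least $(k-t)/e$. Its variance is at most $k$, because the events that different points of $f$ are unseen are negatively correlated. So $|W\setminus T|\ge k/e-2t$, except with probability at most $k/t^2$.

Given the examples and the learner's coins, $T$ is a uniformly random $t$-subset of $W$. If the output contains at least $t$ points of $W$, it avoids $T$ with probability at most $(1-t/k)^t$. If it contains fewer, then outside the exceptional event its error is at least
$$p\Big(\frac ke-3t\Big)=\frac{(1+\xi)(1-3et/k)}{h}>\frac1h .$$
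The learner therefore succeeds with probability at most $k/t^2+e^{-t^2/k}<2/3\le1-1/h$. It must fail its requirement for some fixed $T$. Hence $m(d,h)>1/p-1$, which gives the bound. •

Thus $m(d,h)\sim dh/e$ whenever $\ln h=o(d)$. The theorem does not determine the second-order term, or the leading constant when $\ln h$ is proportional to $d$.

## 5. An Exact Inequality

Products of well-ordered families are well-ordered, and their dimensions add. This lets us remove the error term when the number of examples has a Poisson distribution.

**Theorem 3:** Let $F$ be well-ordered with $\Omega\in F$, and let $\mu$ assign nonnegative weights to the points of $\Omega$. Let $S$ contain each point $x$ independently with probability $1-e^{-\mu(x)}$. Then
$$\mathbb E\,\mu\big(\Omega\setminus M(S)\big)\le\frac{\log_2|F|}{e}.$$
Equality holds if $\Omega$ is partitioned into blocks of weight 1 and $F$ consists of all unions of blocks.

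**Proof:** Let $a$ be the left side, which we may assume positive, and let $d=\log_2|F|$. Take $k$ disjoint copies of $\Omega$. The unions of one concept from each copy form a well-ordered family of dimension $kd$. Let $P$ be proportional to $\mu$ on the union of the copies.

Draw $N$ examples from $P$, where $N$ is Poisson with mean $k\mu(\Omega)$. The sets seen in the $k$ copies are independent and distributed as $S$. Fix $0<\xi<1$. By the law of large numbers, both of the following hold with probability tending to 1 as $k\to\infty$:

- $N\ge m$, where $m=\lfloor(1-\xi)k\mu(\Omega)\rfloor$;
- the error after $N$ examples is at least $\varepsilon=(1-\xi)a/\mu(\Omega)$.

In that event, the error after the first $m$ examples is also at least $\varepsilon$. Theorem 1 with $\ell=1$ gives $(1-\xi)^2ka\le kd/e+o(k)$. Let $k\to\infty$ and then $\xi\to0$.

In the stated case of equality there are $d$ blocks, and each is missed with probability $1/e$. •

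Natarajan shows that each concept is the closure of a *signature* of at most $d$ points. Call an example in a sample *indispensable* if deleting that one occurrence changes the closure. The indispensable examples form a shattered set, so there are at most $d$ of them. On average there are fewer.

**Proposition 1:** In a sample of Poisson size, with any mean and from any distribution, the expected number of indispensable examples is at most $d/e$. This is best possible.

**Proof:** Let $\mu(x)$ be the expected number of occurrences of $x$. The point $x$ gives an indispensable example exactly when it occurs once and $x\notin M(S\setminus\{x\})$. The probability of this is
$$\mu(x)e^{-\mu(x)}\Pr[x\notin M(S\setminus\{x\})]=\mu(x)\Pr[x\notin M(S)].$$
Sum over $x$ and apply Theorem 3. •

Taking complements gives a statement about union-closed families. [Reimer, 2003] proved that the average member of such a family $\mathcal U$ has size at least $\frac12\log_2|\mathcal U|$. We obtain a bound in the opposite direction for the largest member inside a random set.

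**Proposition 2:** Let $\mathcal U$ be a union-closed family on $\Omega$ containing $\emptyset$. Let $T$ contain each point independently with probability $q\in(0,1)$, and let $T^\circ$ be the largest member of $\mathcal U$ inside $T$. Then
$$\mathbb E|T^\circ|\le\frac{\log_2|\mathcal U|}{e\ln(1/q)}.$$
If $q\le1/e$, then $\mathbb E|T^\circ|\le q\log_2|\mathcal U|$, with equality for power sets.

**Proof:** Apply Theorem 3 to the complements of the members of $\mathcal U$, with $\mu(x)=\ln(1/q)$ and $S=\Omega\setminus T$. Then $\Omega\setminus M(S)=T^\circ$, which gives the first bound.

For the second, $\mathbb E|T^\circ|/q=\sum_x\Pr[x\in(T\cup\{x\})^\circ]$ is nondecreasing in $q$. At $q=1/e$, the first bound shows that it is at most $\log_2|\mathcal U|$. •

The second bound fails for every $q>1/2$, as $\mathcal U=\{\emptyset,\{1,2\}\}$ shows. We do not know whether it holds for $1/e<q\le1/2$.

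## 6. Membership Filters

Theorem 1 also applies to data structures that store a set approximately.

**Defn:** A *filter* with $d$ bits and capacity $m$ has at most $2^d$ states and free access to a random seed. It inserts a key by updating its state, and repeated keys are allowed. After any sequence of at most $m$ insertions, it must accept every inserted key. It has *false-positive rate* $\alpha$ if each other key is accepted with probability at most $\alpha$. It is *order-independent* if, for each seed, the state does not depend on the order of the insertions.

The filter of [Bloom, 1970] is order-independent.

**Proposition 3:** Fix $0<\alpha<1$, and let $m$ and $|\Omega|/m$ tend to infinity. An order-independent filter with false-positive rate $\alpha$ needs at least $(e(1-\alpha)-o(1))\,m$ bits. For $\alpha\ge1-1/e$, this is optimal.

**Proof:** We may assume $d\le em$. Fix the seed. Let $M(\sigma)$ be the set of keys occurring in some sequence that has the same length as $\sigma$ and leads to the same state. Properties (a), (b) and (d) are immediate. Property (c) holds because two sequences leading to the same state still do so after a common suffix. Every key in $M(\sigma)$ must be accepted.

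Take $P$ uniform. Theorem 1 with $\ell=\ln m$ bounds the expected error of $M$ by $d/(em)+o(1)$. Averaged over the seed, this error is at least $(1-\alpha)(1-m/|\Omega|)$. The lower bound follows.

For the upper bound, take $d=\lceil e(1-\alpha)(m+1)\rceil\le m+1$. Hash each key independently to at most one bit, choosing each bit with probability $1/(m+1)$. An insertion sets the key's bit, if it has one. Reject a key exactly when it has a bit and that bit is unset. A key that was not inserted is rejected with probability at least
$$\frac d{m+1}\Big(1-\frac1{m+1}\Big)^m\ge1-\alpha. \qquad\bullet$$

At $\alpha=1/2$ the lower bound is about $1.359$ bits per key, while Bloom's filter uses about $1.443$. The counting bound of [Carter et al., 1978] is 1. The bound of [Lovett & Porat, 2010], which does not assume order-independence, is about $1.1$.

## 7. Bounds in Terms of Shattering

We now measure a family by shattering. Recall that $F$ *shatters* $T$ if every subset of $T$ has the form $g\cap T$ with $g\in F$.

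**Defn:** For $v\ge1$ and $0<\varepsilon<1$, let $\Phi_v(m,\varepsilon)$ be the supremum of the probability that $A$ has error at least $\varepsilon$ after $m$ examples. The supremum is over all targets, distributions and well-ordered families that shatter no set of $v+1$ points. Write $b_j=\binom mj\varepsilon^j(1-\varepsilon)^{m-j}$.

**Defn:** A *Turán system* on $N$ points is a collection of $v$-sets such that every $(v+1)$-set contains one of them. Let $t_v$ be the limit, as $N\to\infty$, of the least size of such a system divided by $\binom Nv$.

Clearly $t_1=1$, and Mantel's theorem gives $t_2=1/2$. [Pikhurko, 2025] proves that $t_v=O(1/v)$.

**Theorem 4:**
$$\sum_{j\le v}b_j-t_v\,b_v\ \le\ \Phi_v(m,\varepsilon)\ \le\ \sum_{j\le v}b_j-\frac{b_v}{v+1}.$$
For $v\le2$, the left inequality is an equality.

The coefficient of the correction is therefore of order exactly $1/v$. For $m\ge v\ge2$, the bound $\sum_{j<v}b_j$, proved for convex programs in [Campi & Garatti, 2008], fails for well-ordered families.

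The exterior algebra method below comes from [Kalai, 1984] and [Alon & Kalai, 1985], whose upper bound theorem corresponds to the sum without the correction. The use of Turán systems follows a construction of [Frankl & Pach, 1984].

**Proof:** (Lower bound) Take a smallest Turán system on $N$ points, and add a point $x_0$. Let $F$ consist of the whole set, together with the sets $\{x_0\}\cup T$ for which $T$ contains no member of the system. This family is well-ordered. A shattered set omits $x_0$, and none of its proper subsets belongs to the system. So it has at most $v$ points.

Let the target be the whole set. For large $N$, give each of the $N$ points mass $\varepsilon/(N-v)$, and give the rest to $x_0$. Every other concept has error at least $\varepsilon$. Thus $A$ fails if fewer than $v$ examples differ from $x_0$. It also fails if exactly $v$ do and they do not form a member of the system. Letting $N\to\infty$ gives the bound.

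(Upper bound) Fix $0<\varepsilon'<\varepsilon$. Replace each point $x$ by $\lfloor nP(x)\rfloor$ copies, for large $n$, and let $N$ be the total number of copies. Extend $M$ to sets of copies in the natural way. Call a set of copies *bad* if the closure of its underlying points has error at least $\varepsilon$.

The probability of failure is the limit, as $n\to\infty$, of the fraction of $m$-sets that are bad. Put $k=\lfloor\varepsilon'N\rfloor$. For large $n$, the following hold.

(i) Subsets of bad sets are bad, and the closure of a bad set misses at least $k$ copies.

(ii) Every $(v+1)$-set $T$ has a $v$-subset with the same closure. Otherwise $M(T')\cap T=T'$ for all $T'\subseteq T$, and $T$ is shattered.

Let $E_j\subseteq\bigwedge^j\mathbb R^N$ be spanned by the basis elements indexed by bad $j$-sets. Contraction by any linear functional maps $E_j$ into $E_{j-1}$. Let $L\subseteq\mathbb R^N$ be the space of evaluations of polynomials of degree less than $k$ at $N$ distinct reals. It has dimension $k$, and each of its nonzero vectors has fewer than $k$ zero coordinates. Put $a_j=\dim(E_j\cap\bigwedge^jL)$.

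**Claim 1:** $a_j=0$ for $j>v$.

**Proof:** By contraction, it suffices to treat $j=v+1$. Suppose $0\ne\omega\in E_{v+1}\cap\bigwedge^{v+1}L$. Choose $T$ in the support of $\omega$ with $M(T)$ maximal. By (ii), choose a $v$-set $T'\subset T$ with the same closure.

Contracting $\omega$ by the coordinates in $T'$ gives a nonzero vector of $L$. Its coordinate at $x\notin T'$ is $\pm\omega_{T'\cup\{x\}}$. By maximality, this vanishes whenever $x\notin M(T)$. The vector therefore has at least $k$ zeros, a contradiction. •

**Claim 2:** $a_v\le\binom kv-\frac1k\binom k{v+1}$.

**Proof:** Send $\omega\in\bigwedge^{v+1}L$ to its $k$ contractions by a basis of $L^*$, each taken modulo $E_v\cap\bigwedge^vL$. If $\omega$ is in the kernel, all its contractions lie in $E_v$. Then every $v$-subset of every set in its support is bad. By (ii), $\omega\in E_{v+1}$, so $\omega=0$ by Claim 1. Hence $\binom k{v+1}\le k\big(\binom kv-a_v\big)$. •

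**Claim 3:** $\dim E_m\le\sum_ja_j\binom{N-k}{m-j}$.

**Proof:** Let $u_1,\dots,u_{N-k}$ be a basis for a complement of $L$. Write $\omega\in E_m$ uniquely as $\sum_Iu_I\wedge\omega_I$, with $\omega_I\in\bigwedge^{m-|I|}L$. Order the index sets by decreasing size, breaking ties arbitrarily.

Suppose $I$ is the first index set with $\omega_I\ne0$. Contracting by the functionals dual to the $u_i$, $i\in I$, that vanish on $L$ gives $\pm\omega_I$. So $\omega_I\in E_{m-|I|}$. In the filtration of $E_m$ defined by this order, the step at $I$ thus has dimension at most $a_{m-|I|}$. •

Use $a_j\le\binom kj$ for $j<v$, and Claims 1 and 2 for the other terms. Divide Claim 3 by $\binom Nm$, let $n\to\infty$, and then let $\varepsilon'\to\varepsilon$. This proves the upper bound.

(The cases $v\le2$) We may assume that some set is bad. Take a maximal bad set $T$. By repeated use of (ii), it has a subset $T'$ of size at most $v$ with the same closure. There are at least $k$ points $y\notin M(T)$. For each of them, $T'\cup\{y\}$ is not bad, so it has a subset of size at most $v$ that is not bad. That subset must contain $y$.

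If $v=1$, at least $k$ singletons are not bad. So $a_1=0$, as required.

If $v=2$, there is a point $x$ such that $\{x,y\}$ is not bad for at least $k/2$ points $y$. Contraction at $x$ maps $E_2\cap\bigwedge^2L$ into the vectors of $L$ that vanish at these points, a space of dimension at most $\lfloor k/2\rfloor$. Its kernel lies in $\bigwedge^2L_x$, where $L_x$ consists of the vectors of $L$ that vanish at $x$.

After $x$ is deleted, (i), (ii) and the stated properties of $L$ hold for $L_x$, with $k-1$ in place of $k$. By induction, $a_2\le\sum_{i\le k}\lfloor i/2\rfloor\le k^2/4$. Claim 3 now gives $\Phi_2\le b_0+b_1+b_2/2$, as required. •

We have not determined the exact coefficient for $v\ge3$.

**Conjecture:** The left inequality of Theorem 4 is an equality for every $v$.

## 8. References

[1] Alon, N., and Kalai, G., (1985). A Simple Proof of the Upper Bound Theorem. *European Journal of Combinatorics*, 6.

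[2] Auer, P., and Ortner, R., (2007). A New PAC Bound for Intersection-Closed Concept Classes. *Machine Learning*, 66.

[3] Berend, D., and Kontorovich, A., (2012). The Missing Mass Problem. *Statistics & Probability Letters*, 82.

[4] Bloom, B.H., (1970). Space/Time Trade-offs in Hash Coding with Allowable Errors. *Communications of the ACM*, 13.

[5] Campi, M.C., and Garatti, S., (2008). The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs. *SIAM Journal on Optimization*, 19.

[6] Campi, M.C., and Garatti, S., (2023). Compression, Generalization and Learning. *Journal of Machine Learning Research*, 24.

[7] Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M., (1978). Exact and Approximate Membership Testers. *ACM Symposium on Theory of Computing*.

[8] Darnstädt, M., (2015). The Optimal PAC Bound for Intersection-Closed Concept Classes. *Information Processing Letters*, 115.

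[9] Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L., (1989). A General Lower Bound on the Number of Examples Needed for Learning. *Information and Computation*, 82.

[10] Frankl, P., and Pach, J., (1984). On Disjointly Representable Sets. *Combinatorica*, 4.

[11] Han, T.S., (1978). Nonnegative Entropy Measures of Multivariate Symmetric Correlations. *Information and Control*, 36.

[12] Hanneke, S., (2016). Refined Error Bounds for Several Learning Algorithms. *Journal of Machine Learning Research*, 17.

[13] Helmbold, D., Sloan, R., and Warmuth, M.K., (1990). Learning Nested Differences of Intersection-Closed Concept Classes. *Machine Learning*, 5.

[14] Kalai, G., (1984). Intersection Patterns of Convex Sets. *Israel Journal of Mathematics*, 48.

[15] Kuszmaul, W., Liang, J., and Zhou, R., (2025). Fingerprint Filters Are Optimal. *Symposium on Foundations of Computer Science*.

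[16] Lovett, S., and Porat, E., (2010). A Lower Bound for Dynamic Approximate Membership Data Structures. *Symposium on Foundations of Computer Science*.

[17] Natarajan, B.K., (1989). Some Results on Learning. Tech. Report CMU-RI-TR-89-6, Carnegie Mellon University.

[18] Paccagnan, D., and Tirlea, M., (2026). Preferent Compression Bounds Are Tight. arXiv:2609.36030.

[19] Pikhurko, O., (2025). Constructions of Turán Systems That Are Tight up to a Multiplicative Constant. *Advances in Mathematics*, 464.

[20] Raghavendra, P., and Tan, N., (2012). Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies. *ACM-SIAM Symposium on Discrete Algorithms*.

[21] Reimer, D., (2003). An Average Set Size Theorem. *Combinatorics, Probability and Computing*, 12.
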